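\documentclass{article}
\usepackage{latexsym,amsmath,amssymb}
\usepackage[english]{babel}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[subsection]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{expl}[thm]{Example}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\IS}{\mathrm{IS}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\fin}{$\Box$\medskip}
\DeclareMathOperator*{\bigboxplus}{\text{\Large $\boxplus$}}
\DeclareMathOperator{\Card}{Card}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{On the Length of Multiary Combinations and the Algebraic Form of the $\B$-Convex Hull}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
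In \cite{b25}, Briec described the Painlev\'e-Kuratowski limit $Co^\infty(A)$ of the generalized convex hulls of a finite set $A\subset\Real^n$ by means of a multiary, non-associative sum. The number of terms in that formula is unrestricted, and the set it describes need not be $\B$-convex. We improve the result in both respects. First, $1!+2!+\cdots+r!$ distinct terms suffice, where $r=\min\{\Card A,n+1\}$, and this number is optimal for every dimension and every cardinality. Second, we give a formula for the $\B$-convex hull of $A$ itself. It shows that this hull is compact and is the limit polytope of a larger finite set. We deduce that the Carath\'eodory number of $\B$-convexity over $\Real^n$ is $n^2/2+O(n)$, whereas it is $n+1$ in an orthant.
\end{abstract}

{\bf AMS:} 52A01, 52A35, 14T10

{\bf Keywords:} $\B$-convexity, limit polytope, non-associative sum, convex hull, Carath\'eodory number.

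\section{Introduction}

Briec and Horvath \cite{bh} obtained $\B$-convexity by transporting the usual convexity through the maps $a\mapsto a^{2p+1}$ and letting $p$ tend to infinity. Each finite set $A$ then has a limit polytope $Co^\infty(A)$, and a set is $\B$-convex when it contains the limit polytopes of its finite subsets. In $\Real^n_+$ this is Max-Times, or tropical, convexity. There $Co^\infty(A)$ is the convex hull of $A$, and each of its points is a combination of at most $n+1$ terms \cite{bh,ds}.

Over the whole space, the maximum is replaced with the non-associative operation $\boxplus$ of \cite{b15}, where the limit polytope of two points was written with four terms. General limit polytopes were studied in \cite{b19}. Using the limit determinants of \cite{b20}, Briec then proved that $Co^\infty(A)$ is the set of all multiary $\boxplus$-combinations of $A$ \cite[Proposition 3.3.2]{b25}. This theorem leaves two questions. A point of $A$ may occur with arbitrarily many coefficients, so one may ask how many are needed. Moreover, $Co^\infty(A)$ can be strictly smaller than the $\B$-convex hull $\B[A]$ \cite[Example 3.4.1]{b25}, so one may ask for a description of the latter. We prove the following results.

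\begin{itemize}
\item Every point of $Co^\infty(A)$ is a combination of at most $r=\min\{\Card A,n+1\}$ points with at most $1!+\cdots+r!$ distinct terms. This bound is attained for all values of $n$ and $\Card A$ (Theorem \ref{length}).
\item $\B[A]$ is an explicit union of products of hulls of lower dimension (Theorem \ref{hull}). It is equal to $Co^\infty(V)$ for some finite set $V$ (Theorem \ref{finite}), so the multiary formula extends to the hull.
\item The Carath\'eodory number of $\B$-convexity in $\Real^n$, $n\geq3$, lies between $\binom n2+2$ and $\binom n2+3n+1$ (Theorem \ref{cara}). We do not determine its exact value.
\end{itemize}

The closest work on other signed convexities is that of Loho and V\'egh \cite{lv} and of Loho and Skomra \cite{ls}, who obtained hull formulas and Carath\'eodory-type results for TO-convexity and TC-convexity. Both differ from $\B$-convexity: their hulls are the union and the intersection of the images of all the lifts of a polytope to a non-Archimedean field, while $Co^\infty(A)$ comes from one particular lift. We borrow the use of lifts from \cite{dy,lv,ls} and the left sum from \cite{ls}. We also use Rockafellar's conformal decomposition \cite{r69} and the majority argument of Baker and Pixley \cite{bp}; see \cite{kmyy} for recent work relating majority operations to inequalities in two variables. Our factorial lower bound rests on an analogue of a theorem of Draisma, Kahle and Wiersig \cite{dkw} on short polynomials.

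Section 2 fixes the notation and lifts limit polytopes to an ordered field. Section 3 determines the number of terms. Section 4 describes the hull, and Section 5 deals with the Carath\'eodory number.

\section{Limit Convex Structure and an Ordered Field}

\subsection{Generalized Convex Hulls and the Operation $\boxplus$}

We write $[n]=\{1,\dots,n\}$ and $\one=(1,\dots,1)$. Absolute values, signs and inequalities of vectors are taken coordinatewise, $\supp x=\{i:x_i\neq0\}$, and $\|\cdot\|$ is the maximum norm. Let $\phi_p$ raise every coordinate to the power $2p+1$. For a finite nonempty set $A=\{x^{(1)},\dots,x^{(m)}\}\subset\Real^n$, put $Co^p(A)=\phi_p^{-1}\big(Co(\phi_p(A))\big)$. The {\bf limit polytope} $Co^\infty(A)$ is the set of cluster points of the sequences $z^{(p)}\in Co^p(A)$. Following \cite{b15}, let
$$\bigboxplus_{k\in[N]}a_k=\lim_{p\to\infty}\Big(\sum_{k\in[N]}a_k^{2p+1}\Big)^{\frac1{2p+1}},$$
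the operation being applied coordinatewise to vectors. Thus $a\boxplus b$ is $0$ if $a=-b$, and otherwise it is the argument of larger modulus.

A set $C$ is {\bf $\B$-convex} if $Co^\infty(A)\subset C$ for all finite nonempty $A\subset C$. It is {\bf idempotent symmetric convex} if $x\boxplus ty\in C$ for all $x,y\in C$ and $t\in[0,1]$. The corresponding hulls are denoted by $\B[A]$ and $\IS[A]$. All these constructions commute with invertible diagonal maps. If $\pi_K$ is the projection onto the coordinates in $K\subset[n]$, then
\begin{equation}\label{proj}
\pi_K(\B[A])\subset\B[\pi_KA]\qquad\text{and}\qquad \IS[\pi_KA]\subset\pi_K(\IS[A]).
\end{equation}
Indeed, inverse images under $\pi_K$ preserve the first convexity, and direct images preserve the second.

\subsection{Lifting a Limit Polytope}

For $a\in\Real$, let $\widehat a$ be the sequence $(a^{2p+1})_{p\in\mathbb N}$. The finite sums of such sequences form a ring $\cR$. Every $f\in\cR$ has a unique expansion $f=\sum_{a\in S(f)}c_a\widehat a$, where $S(f)$ is a finite set of positive numbers and the $c_a$ are nonzero integers. If $f\neq0$, the term with the largest $a$ dominates as $p\to\infty$. Hence $\cR$ is an integral domain. Let $\cF$ be its field of fractions.

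For $f\in\cF\setminus\{0\}$, the number $f_p$ is defined for large $p$. There are a unique rational $\gamma(f)>0$ and a unique real $v(f)\neq0$ such that
$$f_p\sim\gamma(f)\,v(f)^{2p+1}\qquad(p\to\infty).$$
Put $v(0)=0$, and order $\cF$ by the eventual sign of $f_p$. Then $v(f)=\lim f_p^{1/(2p+1)}$. So $v$ is multiplicative and nondecreasing, and $v(\sum_k\widehat{a_k})=\bigboxplus_ka_k$.

We shall often use the following rule. Suppose that $a>0$ and $|v(f^h)|\leq a$ for all $h$ in a finite set. Let $\eta$ be the sum of the numbers $\gamma(f^h)\sgn v(f^h)$ over those $h$ for which $|v(f^h)|=a$. Since $a^{-(2p+1)}\sum_hf^h_p\to\eta$, we have
\begin{equation}\label{rule}
v\Big(\sum_hf^h\Big)=a\sgn\eta\ \text{ if }\eta\neq0,\qquad \Big|v\Big(\sum_hf^h\Big)\Big|<a\ \text{ if }\eta=0.
\end{equation}

Let $M$ be the $n\times m$ matrix over $\cR$ with columns $\widehat{x^{(j)}}$. Let $\mathcal L$ be the family of the linear forms $\mu\mapsto\mu_j$ and $\mu\mapsto(M\mu)_i$ on $\cF^m$. A {\bf Cramer vector} is a nonzero $g\in\cR^m$ whose entries on $J=\supp g$ are, up to a common sign, the alternating maximal minors of a submatrix of $M$ with columns $J$ and $\Card J-1$ rows. The empty minor is $1$.

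Consider a cone obtained by imposing on each form of $\mathcal L$ one of the conditions $\geq0$, $\leq0$, $=0$. It is pointed, so it is generated by its extreme rays. Each of these spans the kernel of the forms that vanish on it, and is therefore generated by a Cramer vector. This standard fact (see \cite{r69}) holds over any ordered field. In the next proof, Cramer vectors play the part of the intermediate points of \cite{b19,b25}.

\begin{lem}\label{lift}
$Co^\infty(A)=\big\{v(M\lambda):\lambda\in\cF^m,\ \lambda\geq0,\ \max_jv(\lambda_j)=1\big\}$.
\end{lem}
\pf Given such a $\lambda$, we have $v(\sum_j\lambda_j)=1$. For large $p$, the point $\phi_p^{-1}\big(M_p\lambda_p/\sum_j\lambda_{j,p}\big)$ lies in $Co^p(A)$, and it tends to $v(M\lambda)$.

Conversely, let $z^{(p)}\in Co^p(A)$ tend to $z$ along a subsequence. We may assume that these points lie in one closed orthant $O$. For large $p$, all the minors of $M$, and all the values of the forms of $\mathcal L$ at Cramer vectors, have the signs of their $p$-th terms. The real cone $\{\mu\geq0:M_p\mu\in O\}$ is then generated by the $p$-th terms of the Cramer vectors $g$ with $g\geq0$ and $v(Mg)\in O$. Divide each of these vectors by the sum of its entries, and call the results $e^1,\dots,e^N$. Then
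$$\phi_p(z^{(p)})=\sum_h\theta_{h,p}^{2p+1}M_pe^h_p,\qquad\theta_{h,p}\geq0,\qquad\sum_h\theta_{h,p}^{2p+1}=1.$$
Along a further subsequence, $\theta_{h,p}\to\theta_h$ with $\max_h\theta_h=1$. All the summands lie in $O$, so $|z_i|=\max_h\theta_h|v((Me^h)_i)|$. By \eqref{rule}, the vector $\lambda=\sum_h\widehat{\theta_h}e^h$ has the required properties. \fin

In particular $x\boxplus ty\in Co^\infty(\{x,y\})$ for $t\in[0,1]$. Hence $\IS[A]\subset\B[A]$.

\section{Algebraic Formulation with an Optimal Number of Terms}

\subsection{Representations and Upper Bound}

A {\bf representation} of $z$ over $A$ is a finite family of real numbers $t_{j,k}$, with $j\in[m]$, $k\in[n_j]$ and $n_j\geq0$, such that
\begin{equation}\label{rep}
z=\bigboxplus_{j,k}t_{j,k}x^{(j)},\qquad\bigboxplus_kt_{j,k}\geq0\ \text{ for all }j,\qquad\bigboxplus_{j,k}t_{j,k}=1.
\end{equation}
Its {\bf length} is the number of distinct pairs $(j,t_{j,k})$. The main theorem of \cite{b25} says that $Co^\infty(A)$ is the set of points having a representation.\footnote{Its statement uses the normalization $\max t_{j,k}=1$, which, read literally, admits $x\boxplus(-1)x=0$. We use the normalization found at the beginning of Section 3 of \cite{b25}. The representations constructed in the proof of Theorem \ref{length}$(a)$ satisfy both.} Put $\kappa_r=1!+2!+\cdots+r!$.

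\begin{thm}\label{length}
Let $m,n\geq1$ and $r=\min\{m,n+1\}$.

\noindent$(a)$ For every set $A$ of $m$ points of $\Real^n$, a point belongs to $Co^\infty(A)$ if and only if it has a representation of length at most $\kappa_r$ involving at most $r$ points of $A$.

\noindent$(b)$ There are a set $A$ of $m$ points of $\Real^n$ and a point of $Co^\infty(A)$ all of whose representations have length at least $\kappa_r$.
\end{thm}

For simplices of dimension $1,2,3,4$, the optimal lengths are therefore $3,9,33,153$.

For $\lambda\in\cR^m$, put $\ell(\lambda)=\sum_j\Card S(\lambda_j)$. A representation of $z$ gives a vector $\lambda\in\cR^m$, namely $\lambda_j=\sum_k\widehat{t_{j,k}}$, such that
\begin{equation}\label{lam}
v(M\lambda)=z,\qquad\lambda\geq0,\qquad\max_jv(\lambda_j)=1,
\end{equation}
and its length is at least $\ell(\lambda)$. Conversely, a solution $\lambda\in\cR^m$ of \eqref{lam} gives a representation of length $\ell(\lambda)$: for each term $c_a\widehat a$ of $\lambda_j$, list the coefficient $a\sgn c_a$ exactly $|c_a|$ times.\medskip

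\noindent{\bf Proof of Theorem \ref{length}$(a)$:} By Lemma \ref{lift}, a point with a representation lies in $Co^\infty(A)$. Conversely, let $z\in Co^\infty(A)$ and let $\lambda\in\cF^m$ satisfy \eqref{lam}. By Carath\'eodory's theorem over $\cF$, we may assume that $\Card\supp\lambda\leq r$. Call $\mu\in\cF^m$ {\it dominated} if $|v(L\mu)|\leq|v(L\lambda)|$ for all $L\in\mathcal L$. The dominated vectors form an additive group.

Let $\mu\neq0$ be dominated. Consider the cone on which each $L\in\mathcal L$ is $\geq0$, $\leq0$ or $=0$ according as $L\mu$ is positive, negative or zero. In this cone, write $\mu=\sum_he^h$, where the $e^h$ are multiples of Cramer vectors. Each $Le^h$ lies between $0$ and $L\mu$. So $e^h$ is dominated and $\supp e^h\subset\supp\mu$. Fix $j\in\supp\mu$. By \eqref{rule}, $v(e^h_j)=v(\mu_j)$ for some $h$. Then $e=(\mu_j/e^h_j)e^h$ is dominated, and $\mu-e$ is a dominated vector with a strictly smaller support than $\mu$.

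Starting from $\lambda$ and repeating this step, we obtain
$$\lambda=c_1g^1+\cdots+c_qg^q,\qquad q\leq r,$$
where $c_k\in\cF\setminus\{0\}$, $c_kg^k$ is dominated, and $g^k$ is a Cramer vector with at most $r-k+1$ nonzero entries. The Leibniz formula gives $\ell(g^k)\leq(r-k+1)!$. Now put
$$\lambda'=\sum_{k\in[q]}\gamma(c_k)\,\widehat{v(c_k)}\,g^k.$$
Fix $L\in\mathcal L$. If $L\lambda=0$, then every $Lg^k$ vanishes, and $L\lambda'=0$. Otherwise, apply \eqref{rule} with $a=|v(L\lambda)|$ to the two sums $L\lambda$ and $L\lambda'$. Their nonzero terms have the same values of $v$ and $\gamma$, so $v(L\lambda')=v(L\lambda)$. Thus $\lambda'$ satisfies \eqref{lam}. So does $D\lambda'$, where $D>0$ is a common denominator of the $\gamma(c_k)$. Finally, $D\lambda'\in\cR^m$, its support is that of $\lambda$, and $\ell(D\lambda')\leq\kappa_r$. \fin

\begin{rem}\textnormal{The length ignores repetitions of the same term. If they are counted, $r\cdot r!$ terms suffice. To see this, take $\mu=\lambda$ in the above proof. The cone has dimension at most $r$, so $\lambda$ is a sum of at most $r$ of its elements $c_kg^k$. Replace each $c_k$ with $\widehat{v(c_k)}$; no cancellation occurs. We do not claim that this second bound is optimal.}
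\end{rem}

\subsection{Generic Polytopes and Converse Inequality}

Call $A$ {\bf generic} if the $nm$ numbers $|x^{(j)}_i|$ are positive and their logarithms are linearly independent over $\mathbb Q$. The next lemma, and the induction in its proof, parallel the result of \cite{dkw} that a nonzero polynomial vanishing on all matrices of rank $s$ has at least $(s+1)!$ terms.

\begin{lem}\label{short}
Let $A$ be generic and $0\leq s\leq n$. If $\mu\in\cR^m\setminus\{0\}$ is annihilated by $s$ rows of $M$, then $\ell(\mu)\geq(s+1)!$.
\end{lem}
\pf The case $s=0$ is clear. Let $s\geq1$, and let the rows be $1,\dots,s$. Let $H$ be the multiplicative group generated by the $|x_i^{(j)}|$ with $i<s$. For each coset $Q$ of $H$ in the positive reals, let $\mu^Q$ be obtained from $\mu$ by keeping the terms $c_a\widehat a$ with $a\in Q$. Each $\mu^Q$ is annihilated by the first $s-1$ rows. By induction, it suffices to find $s+1$ cosets with $\mu^Q\neq0$.

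Fix one such coset $Q$. By genericity no minor of $M$ vanishes, so $\mu^Q$ has at least $s$ nonzero entries. For each $j\in\supp\mu^Q$, choose $a\in S(\mu_j)\cap Q$. Since $(M\mu)_s=0$, there are $j'\neq j$ and $a'\in S(\mu_{j'})$ with $a|x_s^{(j)}|=a'|x_s^{(j')}|$. Hence the coset $|x_s^{(j)}/x_s^{(j')}|\,Q$ carries a nonzero part of $\mu$. By genericity, these cosets differ from $Q$ and from one another. \fin

\noindent{\bf Proof of Theorem \ref{length}$(b)$:} The case $m=1$ is trivial. If $2\leq m\leq n$, append zero coordinates to an example in $\Real^{m-1}$. So assume that $m\geq n+1$, and write $\kappa=\kappa_{n+1}$. Choose a generic $A$ such that
$$x^{(j)}_j\in[1,2],\qquad x^{(j)}_i\in[-\tfrac12,0[\quad(i,j\in[n],\ i\neq j),\qquad x^{(n+1)}\in[-2,-1]^n.$$
For large $p$, the matrix formed by the first $n$ columns of $M_p$ has an inverse with entries in $[0,2]$, as a Neumann series shows. Applying this inverse to $-\phi_p(x^{(n+1)})$ gives $0\in Co^p(A)$. Applying it to $\phi_p(z)$ for $z\in[0,\frac12]^n$ gives nonnegative coefficients whose sum is at most $1$ for large $p$. Hence $[0,\frac12]^n\subset Co^\infty(A)$.

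Choose $b\geq2$ with $b^{-1}\leq|x^{(j)}_i|\leq b$ for all $i,j$. Put $\varepsilon=b^{-4\kappa}$ and $z=(\varepsilon,\varepsilon^2,\dots,\varepsilon^n)$. Let $\lambda\in\cR^m$ satisfy \eqref{lam} with $\ell(\lambda)\leq\kappa$. We show that $\ell(\lambda)\geq\kappa$.

Consider the graph on the pairs $(j,a)$, $a\in S(\lambda_j)$, in which $(j,a)$ and $(j',a')$ are adjacent when $a|x_k^{(j)}|=a'|x_k^{(j')}|$ for some $k\in[n]$. Put $x^{(j)}_0=1$. For each $i\in\{0,\dots,n\}$, \eqref{lam} provides a pair with $a|x^{(j)}_i|=\varepsilon^i$. Let $T_i$ be its connected component. The graph has at most $\kappa$ vertices, so
$$b^{1-2\kappa}\varepsilon^i\leq a\leq b^{2\kappa-1}\varepsilon^i\qquad\text{for all }(j,a)\in T_i.$$
These intervals are disjoint, hence so are the $T_i$.

Let $\lambda^i$ be the part of $\lambda$ formed by the terms in $T_i$, and let $k>i$. By the definition of adjacency, no term of $(M\lambda^i)_k$ cancels against a term of $(M(\lambda-\lambda^i))_k$. If $(M\lambda^i)_k$ were nonzero, we would therefore have $z_k\geq b^{-2\kappa}\varepsilon^i>\varepsilon^k$, which is false. So $\lambda^i$ is annihilated by $n-i$ rows. Lemma \ref{short} gives $\ell(\lambda)\geq\sum_{i=0}^n(n-i+1)!=\kappa$. \fin

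\section{From Limit Polytopes to the Convex Hull}

\subsection{Corners and Frames}

For $\rho\in\Real^n_+$ and $x\in\Real^n$, let $t_\rho(x)$ be the largest $t\in[0,1]$ such that $t|x|\leq\rho$. We shrink the points of $A$ into the box $[-\rho,\rho]$ by putting
$$A_\rho=\{0\}\cup\{t_\rho(x)x:x\in A\}.$$
For $K\subset[n]$, let $\sigma_K$ change the signs of the coordinates in $K$.

\begin{defn}\label{corner}
A point $u\in\Real^n$ is a {\bf corner} of $A$ if:

\noindent$(i)$ $|x|\leq|u|$ for some $x\in A$;

\noindent$(ii)$ for all $i,k\in\supp u$, possibly equal, there are $y,y'\in A_{|u|}$ with $y_i=u_i$, $y'_k=u_k$ and $(y_i,y_k)\neq-(y'_i,y'_k)$.

A {\bf frame} of $A$ is a triple $(u,K,L)$, where $K$ and $L$ are disjoint subsets of $[n]$ and $u$, $\sigma_Ku$, $\sigma_Lu$, $\sigma_{K\cup L}u$ are corners of $A$. It is {\bf proper} if $K\neq[n]$ and $L\neq[n]$. Its {\bf cell} is
$$\big\{\pi_{[n]\setminus(K\cup L)}u\big\}\times\B[\pi_KA_{|u|}]\times\B[\pi_LA_{|u|}],$$
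where a factor with an empty index set is omitted.
\end{defn}

Condition $(ii)$ has a dual form. If $|w|\leq\rho$, the {\bf pattern} $s_\rho(w)$ has $i$-th coordinate $\sgn w_i$ when $|w_i|=\rho_i$, and $0$ otherwise. A {\bf test} is a linear form $\pm\xi_i$ or $\pm\xi_i\pm\xi_k$ with $i\neq k$; its support is $\{i\}$ or $\{i,k\}$. A vector {\bf satisfies} a set $G$ of tests if all of them are $\leq0$ at it. The two-element supports of the tests of $G$ are the edges of the {\bf graph of $G$} on $[n]$.

\begin{lem}\label{dual}
Condition $(ii)$ holds if and only if every test that is positive at $\sgn u$ is positive at $s_{|u|}(y)$ for some $y\in A_{|u|}$. It suffices to consider the tests supported in $\supp u$.
\end{lem}
\pf All the patterns vanish outside $\supp u$, which gives the last assertion. The relevant tests are then $\alpha_i=\sgn(u_i)\xi_i$ and $\alpha_i+\alpha_k$, for distinct $i,k\in\supp u$. The requirement for $\alpha_i$ is $(ii)$ with $k=i$.

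Let $i\neq k$. If $y,y'$ are as in $(ii)$, then $y_k\neq-u_k$ or $y'_i\neq-u_i$, so $\alpha_i+\alpha_k$ is positive at one of their patterns. Conversely, let $\alpha_i+\alpha_k$ be positive at the pattern of $y$. Up to exchanging $i$ and $k$, we have $y_i=u_i$ and $y_k\neq-u_k$. Any $y'$ with $y'_k=u_k$ then gives $(ii)$. \fin

\subsection{Inclusion Property}

Put $x\lhd y=x\boxplus(x\boxplus y)$. Its $i$-th coordinate is $x_i$ if $|x_i|\geq|y_i|$, and $y_i$ otherwise. This is the left sum of \cite{ls}.

Let $C=\IS[A]$ and $C'=[0,1]C=\{tx:t\in[0,1],\,x\in C\}$. Since $\boxplus$ is homogeneous, $C'$ is idempotent symmetric convex. So it contains $\IS[A_\rho]$ for every $\rho$. Moreover, $c\boxplus w\in C$ for $c\in C$ and $w\in C'$. It follows that
\begin{equation}\label{absorb}
c\lhd w\in C\quad\text{and}\quad w\lhd c\in C\qquad\text{for all }c\in C,\ w\in\IS[A_\rho].
\end{equation}

\begin{lem}\label{cornerin}
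Every corner $u$ of $A$ belongs to $\IS[A]$.
\end{lem}
\pf Let $\rho=|u|$ and $W=\{w\in C:|w|=\rho\}$. Start from a point of $A$ given by $(i)$ and take successive left sums with all the points of $A_\rho$. By $(ii)$ and \eqref{absorb}, this produces a point $c\in W$.

We show by induction on $\Card I$ that, for every $I\subset\supp u$, some point of $W$ agrees with $u$ on $I$. For $I=\emptyset$, take $c$. For $I=\{i,k\}$, take $y,y'$ as in $(ii)$. One of $(y\lhd y')\lhd c$ and $(y'\lhd y)\lhd c$ is then suitable.

If $\Card I\geq3$, choose distinct $i_1,i_2,i_3\in I$ and points $w^h\in W$ that agree with $u$ on $I\setminus\{i_h\}$. The point $(w^1\boxplus w^2)\lhd w^3$ lies in $W$. Each of its coordinates is the value taken by at least two of the three points, so it agrees with $u$ on $I$. \fin

\begin{lem}\label{cellin}
Let $(u,K,L)$ be a frame of $A$, and let $z$ agree with $u$ outside $K\cup L$. If $\pi_Kz\in\IS[\pi_KA_{|u|}]$ and $\pi_Lz\in\IS[\pi_LA_{|u|}]$, then $z\in\IS[A]$.
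\end{lem}
\pf Write vectors in three blocks, indexed by $P=[n]\setminus(K\cup L)$, $K$ and $L$. By Lemma \ref{cornerin}, $C$ contains the four points $(u_P,\pm u_K,\pm u_L)$. Taking $\boxplus$-sums, it contains $(u_P,0,\pm u_L)$. By \eqref{proj}, there is $w\in\IS[A_{|u|}]$ with $w_K=z_K$, and necessarily $|w|\leq|u|$. By \eqref{absorb}, $C$ contains the two points
$$(u_P,0,\pm u_L)\lhd w=(u_P,z_K,\pm u_L).$$
It therefore contains their $\boxplus$-sum $(u_P,z_K,0)$. Likewise it contains $(u_P,0,z_L)$. The $\boxplus$-sum of the last two points is $z$. \fin

\subsection{Converse Inclusion and Algebraic Formulation of the Hull}

A {\bf unit combination} of $w^1,\dots,w^N$, $N\geq1$, is a point $w=v\big(\sum_h\mu_h\widehat{w^h}\big)$ with $\mu_h\in\cF$ and $v(\mu_h)=1$ for all $h$. By Lemma \ref{lift}, $\B$-convex sets are stable under unit combinations. If $|w^h|\leq\rho$ for all $h$, then \eqref{rule} gives $|w|\leq\rho$ and
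\begin{equation}\label{pattern}
s_\rho(w)=\sgn\Big(\sum_h\gamma(\mu_h)\,s_\rho(w^h)\Big).
\end{equation}
The sign function is odd and nondecreasing. So if a vector $\eta$ satisfies a set of tests, then $\sgn\eta$ does too. Consequently, $s_\rho(w)$ satisfies every set of tests satisfied by all the $s_\rho(w^h)$.

\begin{lem}\label{tree}
Every $z\in\B[A]$ labels the root of a finite tree with the following properties. The label of each inner vertex is a unit combination of the labels of its children. Each leaf is labelled $tx$ with $x\in A$ and $0<t\leq1$, and $t=1$ for at least one leaf.

In particular, if $0\in A$, then $\B[A]$ is the smallest set that contains $[0,1]A$ and is stable under unit combinations.
\end{lem}
\pf The hull is obtained by applying $Co^\infty$ repeatedly to finite subsets. By Lemma \ref{lift}, $z$ is thus the root of a finite tree with leaves in $A$, in which each inner label is $v(\sum_h\lambda_h\widehat{w^h})$. Here the $w^h$ label the children, $\lambda_h>0$ and $\max_hv(\lambda_h)=1$. Give the edge to $w^h$ the weight $v(\lambda_h)$. Then multiply every label by the product of the weights on its path from the root. This yields the required tree. If $0\in A$, then $\B[A]$ contains $tw=0\boxplus tw$ for all $w\in\B[A]$ and $t\in[0,1]$, which gives the last assertion. \fin

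\begin{lem}\label{first}
For every $z\in\B[A]$ there is a frame $(u,Z,\emptyset)$ of $A$ such that $Z\subset\supp u$, $z$ agrees with $u$ outside $Z$, and $z\in\B[A_{|u|}]$. In particular, its cell contains $z$.
\end{lem}
\pf Take a tree as in Lemma \ref{tree}. Let $\rho$ be the coordinatewise maximum of the absolute values of its leaves. All the labels lie in $[-\rho,\rho]$, and so does some point of $A$. Every leaf lies in $[0,1]A_\rho$, hence $z\in\B[A_\rho]$. A leaf with a nonzero pattern lies in $A_\rho$ itself.

Let $G$ be the set of the tests supported in $\supp\rho$ that are $\leq0$ at the patterns of all the leaves. By \eqref{pattern}, the pattern of every label satisfies $G$. Put $Z=\{i:|z_i|<\rho_i\}$, and set $u_i=z_i$ for $i\notin Z$.

Let $Q$ be a connected component of the graph that $G$ induces on $Z$. The pattern of the root vanishes on $Q$, while that of some leaf does not. So there is a label $w$, with children $w^1,\dots,w^N$, such that $s_\rho(w)$ vanishes on $Q$ and $s_\rho(w^1)$ does not. By \eqref{pattern}, a combination of the $s_\rho(w^h)$ with positive coefficients vanishes on $Q$. A test of $G$ supported in $Q$ is $\leq0$ at each $s_\rho(w^h)$, and must therefore vanish at each of them. Since $Q$ is connected, all the coordinates of $s_\rho(w^1)$ in $Q$ have modulus $1$. Set $u_i=w^1_i$ for $i\in Q$.

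This defines $u$, with $|u|=\rho$. By Lemma \ref{dual}, it remains to check that $\sgn u$ and $\sgn\sigma_Zu$ satisfy $G$. A test of $G$ supported in $Z$ is supported in one component, and it vanishes at both vectors. A test supported outside $Z$ takes at both the value it takes at $s_\rho(z)$. Finally, let $\epsilon\xi_i+\epsilon'\xi_k\in G$ with $i\notin Z$ and $k\in Z$. It is $\leq0$ at $s_\rho(z)$, so $\epsilon\sgn z_i=-1$. It is therefore $\leq0$ at both vectors. \fin

The frame just obtained is not proper when $Z=[n]$. The next lemma handles this case by shrinking the box until its boundary meets $z$ or the coordinates split into two groups.

\begin{lem}\label{second}
Let $R>0$ and let $Y\subset[-R,R]^n$ be a finite set containing $0$, of which $R\one$ and $-R\one$ are corners. Let $z\in\B[Y]\setminus\{0\}$. Then there are $r\in\,]0,R]$ and a proper frame $(u,K,L)$ of $Y$ whose cell contains $z$, such that $|u|=r\one$ and $u_i=r$ for all $i\in K\cup L$.
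\end{lem}
\pf For $w\neq0$, write $s(w)=s_{\|w\|\one}(w)$. For $0<r\leq R$, write $Y_r=Y_{r\one}$, and let $G_r$ be the set of the tests that are $\leq0$ at $s(y)$ for all $y\in Y$ with $\|y\|\geq r$. These vectors $s(y)$ are exactly the nonzero patterns of $Y_r$ with respect to $r\one$. By Lemma \ref{dual}, a point $u$ with $|u|=r\one$ is a corner of $Y$, or equivalently of $Y_r$, if and only if $\sgn u$ satisfies $G_r$.

Both $\one$ and $-\one$ satisfy $G_R\supset G_r$. So $G_r$ consists of differences $\xi_i-\xi_k$, and $\pm r\one\in\B[Y_r]$ by Lemma \ref{cornerin}.

Let $r$ be the largest number in $[\,\|z\|,R\,]$ for which the graph of $G_r$ is disconnected, and let $r=\|z\|$ if there is no such number. This makes sense because $G_r$ is constant on each interval $]a,a']$ between consecutive norms of points of $Y$. Put $D=\B[Y_r]$. We claim that $z\in D$.

This is clear if $r=R$. Otherwise let $G=G_{r'}$, with $r'$ slightly larger than $r$. The graph of $G$ is connected, and $s(y)$ satisfies $G$ whenever $y\in Y$ and $\|y\|>r$. Put
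$$E=D\cup\big\{w:\ \|w\|>r,\ \ rw/\|w\|\in D,\ \ s(w)\text{ satisfies }G\big\}.$$
Then $E$ contains $[0,1]Y$ and the line $\Real\one$. Let us show that $E$ is stable under unit combinations.

Let $w=v(\sum_h\mu_h\widehat{w^h})$ with $w^h\in E$ and $v(\mu_h)=1$. The terms with $w^h\in\Real\one$ add up to $f\widehat\one$ for some $f\in\cF$. This can be written as a single term $\mu\,\widehat{v(f)\one}$ with $v(\mu)=1$. So we may assume that at most one $w^h$ lies in $\Real\one$. Let $N=\max_h\|w^h\|$. If $N\leq r$, all the $w^h$ lie in $D$, and so does $w$. If $N>r$, put
$$\eta=\sum_{h:\ \|w^h\|=N}\gamma(\mu_h)\,s(w^h).$$
Suppose that $\eta=0$. Every test of $G$ then vanishes at each $s(w^h)$ in this sum. By connectedness, $s(w^h)=\pm\one$, that is, $w^h=\pm N\one$. The sum therefore has a single term, which is absurd. Thus $\eta\neq0$. By \eqref{pattern}, $\|w\|=N$ and $s(w)=\sgn\eta$, which satisfies $G$. Moreover, $rw/N$ is a unit combination of the points $rw^h/N\in[0,1]D=D$. Hence $w\in E$.

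By Lemma \ref{tree}, $z\in E$. Since $\|z\|\leq r$, the claim follows. We now consider two cases.

$(i)$ The graph of $G_r$ is disconnected. Let $K$ be one of its components, $L=[n]\setminus K$ and $u=r\one$. The tests of $G_r$ vanish at all vectors that are constant on $K$ and on $L$. So $(u,K,L)$ is a proper frame.

$(ii)$ $r=\|z\|$. Let $K=\{i:|z_i|<r\}$, $L=\emptyset$ and $u=z\lhd r\one$, so that $\sigma_Ku=z\lhd(-r\one)$. Both points lie in $D$. By Lemma \ref{tree} and \eqref{pattern}, $s_{r\one}(w)$ satisfies $G_r$ for every $w\in D$. So $(u,K,L)$ is a proper frame.

In both cases the cell contains $z$, by \eqref{proj} and the claim. \fin

\begin{thm}\label{hull}
Let $A$ be a finite nonempty subset of $\Real^n$.

\noindent$(a)$ $0\in\B[A]$ if and only if there is a point $u$ such that $u$ and $-u$ are corners of $A$.

\noindent$(b)$ Put $A^*=A\cup\{0\}$ in that case, and $A^*=A$ otherwise. Then
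$$\B[A]=\bigcup_{(u,K,L)}\big\{\pi_{[n]\setminus(K\cup L)}u\big\}\times\B[\pi_KA_{|u|}]\times\B[\pi_LA_{|u|}],$$
where the union is taken over the proper frames of $A^*$. This union is also equal to $\IS[A]$.
\end{thm}
\pf $(a)$ If $u$ and $-u$ are corners, then $0=u\boxplus(-u)\in\IS[A]\subset\B[A]$ by Lemma \ref{cornerin}. Conversely, Lemma \ref{first} applied to $z=0$ gives corners $u$ and $\sigma_Zu=-u$. This argument also shows that $\IS[A^*]=\IS[A]$.

$(b)$ Let $U$ be the union, and note that $A^*_\rho=A_\rho$ for all $\rho$. We argue by induction on $n$. In a proper frame, each of $K$ and $L$ is empty or has fewer than $n$ elements. Thus the induction hypothesis, which is not needed when $n=1$, and Lemma \ref{cellin} give $U\subset\IS[A^*]=\IS[A]\subset\B[A]$.

Conversely, let $z\in\B[A]$, and take $(u,Z,\emptyset)$ from Lemma \ref{first}. If $Z\neq[n]$, this is a proper frame of $A^*$, and $z\in U$. Suppose that $Z=[n]$, so that $0\in A^*$. If $z=0$, use the frame $(0,\emptyset,\emptyset)$. Otherwise, make a diagonal change of coordinates so that $u=\one$, and apply Lemma \ref{second} to $Y=A_{\one}$. Since $Y_{r\one}=A_{r\one}$ for $r\leq1$, the resulting frame is a proper frame of $A^*$ with the same cell. Hence $z\in U$. \fin

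Every hull on the right-hand side lies in a space of lower dimension. The formula therefore determines $\B[A]$ after at most $n$ steps, and it involves neither limits nor determinants.

\begin{expl}\textnormal{Let $A=\{(1,3,3),(3,2,3),(-1,-1,-1)\}$, for which $0\notin Co^\infty(A)$ \cite[Example 3.4.1]{b25}. We have $A_{\one}=\{0,(\frac13,1,1),(1,\frac23,1),-\one\}$. So $\one$ and $-\one$ are corners, and $(a)$ detects the missing point $0$ of the hull.}
\end{expl}

\subsection{The Hull as a Limit Polytope}

\begin{thm}\label{finite}
For every finite nonempty $A\subset\Real^n$, the set $\B[A]$ is a finite union of ordinary convex polytopes. In particular it is compact. Moreover, there is a finite set $V\supset A$ such that $\B[A]=Co^\infty(V)$. Thus $\B[A]$ is the set of the points having a representation over $V$ of length at most $\kappa_{n+1}$.
\end{thm}
\pf Call a condition {\it binomial} if it is built from finitely many inequalities $a\xi\leq a'\xi'$ and $a\xi\leq a'$ by conjunctions, disjunctions and existential quantifiers. Here $a,a'$ are real constants, and the variables $\xi,\xi'$ range over compact intervals. The solution set of such a condition is a finite union of coordinate projections of polytopes $P$, each defined by inequalities of these two forms.

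For such a polytope, $\phi_p(P)$ is the polytope obtained by raising the constants to the power $2p+1$. A point of a polytope is a vertex exactly when it is the only solution of the equations given by its active inequalities, and $\phi_p$ preserves this property. So $P=Co^p(W)$ for all $p$, where $W$ is the vertex set of $P$. Every coordinate projection of $P$ is therefore the limit polytope of a finite subset of itself.

It thus suffices to show that the condition $z\in\B[A]$ is binomial. Indeed, let $V$ consist of $A$ and the finite subsets just found. Then $\B[A]\subset Co^\infty(V)$, and the reverse inclusion holds because $V\subset\B[A]$.

Fix $x^{(1)},\dots,x^{(m)}\in[-b,b]^n$. We first show, by induction on $n$, that the condition
$$z\in\B[Y],\qquad\text{where }Y=\{0,t_1x^{(1)},\dots,t_mx^{(m)}\},$$
is binomial in $(t,z)\in[0,1]^m\times[-b,b]^n$. Apply Theorem \ref{hull}. Take a disjunction over $K$, $L$ and a closed orthant containing $u$, and quantify over $u\in[-b,b]^n$. The set $Y_{|u|}$ consists of $0$ and the points $t'_jx^{(j)}$, where
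$$t'_j=\min\Big(\{t_j\}\cup\big\{|u_i|/|x_i^{(j)}|:x_i^{(j)}\neq0\big\}\Big).$$
This relation between $t$, $u$ and $t'$ is binomial. By induction, so is the condition on $(t',u,z)$ that $z$ lies in the cell.

It remains to express that each of the four points $w$ of the frame is a corner. Condition $(i)$ is automatic. In $(ii)$, if $(y'_i,y'_k)=-c(y_i,y_k)$ with $c>0$, then the bounds $|y|,|y'|\leq|w|$ force $c=1$. So $(ii)$ says that, for all $i,k$, either $w_i=0$, or $w_k=0$, or
$$t'_jx^{(j)}_i=w_i\quad\text{and}\quad t'_lx^{(l)}_k=w_k$$
for some $j,l$ such that $(x^{(l)}_i,x^{(l)}_k)$ is not a negative multiple of $(x^{(j)}_i,x^{(j)}_k)$. The list of these pairs $(j,l)$ does not depend on the variables, so the condition is binomial. This completes the induction.

For $\B[A]$, use the same description for the points of $A^*$ with $t=\one$, and add condition $(i)$, which is binomial. The last assertion of the theorem follows from Theorem \ref{length}. \fin

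\section{The Carath\'eodory Number over the Whole Space}

Let $c(n)$ be the least integer such that, for all $S\subset\Real^n$ and $z\in\B[S]$, there is a subset $S'\subset S$ with $\Card S'\leq c(n)$ and $z\in\B[S']$. The union of the hulls of the finite subsets of $S$ is $\B$-convex, so only finite sets $S$ matter. Although $n+1$ points suffice for limit polytopes, $c(n)$ turns out to be quadratic.

\subsection{An Example}

\begin{expl}\label{lower}\textnormal{Let $n\geq3$ and $z=(\frac12,\frac12,1,\dots,1)$. Let $A$ consist of
$$g^1=(1,-1,-1,\dots,-1),\qquad g^2=(-1,1,-1,\dots,-1),$$
and one point $h^{ik}$ for each pair $i<k$. The coordinates of $h^{ik}$ outside $\{i,k\}$ equal $-1$, and
$$(h^{ik}_i,h^{ik}_k)=\begin{cases}(\frac12,\frac12)&\text{if }(i,k)=(1,2),\\ (0,1)&\text{if }i\leq2<k,\\ (1,1)&\text{if }i\geq3.\end{cases}$$
Put $u=(1,-1,1,\dots,1)$. Let $3\leq k$ and $k<l$. The tests $\xi_1$, $-\xi_2$ and $\xi_1-\xi_2$ are positive at $g^1$. The tests $\xi_k$, $\xi_1+\xi_k$ and $\xi_k-\xi_2$ are positive at $h^{1k}$, and $\xi_k+\xi_l$ is positive at $h^{kl}$. By Lemma \ref{dual}, $u$ is a corner, and by symmetry so is $\sigma_{\{1,2\}}u$. Since $z$ agrees with $h^{12}$ on $\{1,2\}$, Lemma \ref{cellin} gives $z\in\B[A]$.}

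\textnormal{No point of $A$ can be removed. The halfspace $x_i+x_k\leq0$ is closed, convex and invariant under every $\phi_p$, hence $\B$-convex. It contains $A\setminus\{h^{ik}\}$ but not $z$. Next, consider
$$H=\big\{x:\max\{5x_1,4x_2,3x_3\}<\max\{-5x_1,-4x_2,-3x_3\}\big\}.$$
A point is in $H$ when those of the numbers $5x_1,4x_2,3x_3$ that have the largest modulus are all negative. In a combination of such points as in Lemma \ref{lift}, the weighted terms of largest modulus are again all negative, and they cannot cancel. By \eqref{rule}, $H$ is $\B$-convex. The triple $(5x_1,4x_2,3x_3)$ equals $(\frac52,2,-3)$ at $h^{12}$ and $(0,-4,\pm3)$ at $h^{1k}$ for $k\geq3$. At all the other points of $A\setminus\{g^1\}$, its first entry is $-5$. So $H$ contains $A\setminus\{g^1\}$ but not $z$. The case of $g^2$ is symmetric.}
\end{expl}

\subsection{An Asymptotically Sharp Bound}

\begin{thm}\label{cara}
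For all $n\geq3$,
$$\binom n2+2\leq c(n)\leq\binom n2+3n+1.$$
\end{thm}
\pf The lower bound is Example \ref{lower}. For the upper bound, let $z\in\B[A]$ and take $(u,Z,\emptyset)$ from Lemma \ref{first}. After a diagonal change of coordinates, $u\in\{0,1\}^n$. Fix $j_0$ with $|x^{(j_0)}|\leq u$.\smallskip

{\it Step 1: a tree of frames.} Each node $\nu$ will carry a set $I_\nu\subset[n]$, vectors $y^{\nu,j}\in\Real^{I_\nu}$ for $j\in[m]$, and a frame $(u^\nu,K_\nu,L_\nu)$ of $Y^\nu=\{0\}\cup\{y^{\nu,j}:j\in[m]\}$. The cell of this frame contains $\pi_{I_\nu}z$, we have $|y^{\nu,j}|\leq|u^\nu|$, and $u^\nu$ equals a constant $r_\nu>0$ on $K_\nu\cup L_\nu$.

The root $o$ carries $[n]$, the vectors $t_u(x^{(j)})x^{(j)}$ and the frame $(u,Z,\emptyset)$. Given a node $\nu$, let $I$ be $K_\nu$ or $L_\nu$, and suppose that $\pi_Iz\neq0$. The points $\pm r_\nu\one$ are corners of $\pi_IY^\nu$, and $\pi_Iz\in\B[\pi_IY^\nu]$. Attach to $\nu$ a child $\nu'$ with $I_{\nu'}=I$ and with the proper frame given by Lemma \ref{second}. Let $y^{\nu',j}$ be $\pi_Iy^{\nu,j}$ shrunk into the box $[-|u^{\nu'}|,|u^{\nu'}|]$. The tree is finite because these frames are proper. Two sets $I_\nu$ are disjoint unless their nodes lie on a common branch.

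Let $s^{\nu,j}=s_{|u^\nu|}(y^{\nu,j})$. Shrinking a vector from the boundary of a cube to the boundary of a concentric cube does not change its pattern. Hence, for every descendant $\nu'$ of $\nu$,
\begin{equation}\label{inherit}
\pi_{I_{\nu'}}s^{\nu,j}\neq0\quad\Longrightarrow\quad s^{\nu',j}=\pi_{I_{\nu'}}s^{\nu,j}.
\end{equation}

{\it Step 2: selection of the points.} A test is {\it needed at $\nu$} if it is supported in $\supp u^\nu$ and is positive at the sign vector of one of the four corners of the frame at $\nu$. If $\alpha$ is needed at some node, let $\nu(\alpha)$ be the node nearest to the root at which it is needed. By Lemma \ref{dual}, there is an index $j$ with $\alpha(s^{\nu(\alpha),j})>0$. We then say that $j$ {\it serves} $\alpha$. Let $J\subset[m]$ be minimal among the sets that contain a server for every needed test.

By \eqref{inherit} and Lemma \ref{dual}, all the frames remain frames when only the indices in $J$ are kept. Apply Lemma \ref{cellin} from the leaves towards the root. At the root, apply it to $A'=\{x^{(j)}:j\in J\cup\{j_0\}\}$, for which $x^{(j_0)}$ ensures condition $(i)$. This gives $z\in\B[A']$. It remains to prove that $\Card J\leq\binom n2+3n$.

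By minimality, each $j\in J$ is the only server in $J$ of some test $\alpha_j$. These tests are distinct. By \eqref{inherit}, if $\nu$ is $\nu(\alpha_j)$ or one of its ancestors, then
\begin{equation}\label{private}
l\in J\ \text{ and }\ \alpha_j(s^{\nu,l})>0\quad\Longrightarrow\quad l=j.
\end{equation}

{\it Step 3: tests with a common summand.} If $\epsilon\xi_i$ is a summand of a needed test, then $\epsilon\xi_i$ is needed at $o$. For $i\in Z$, this holds because $u_i=1$ and $(\sigma_Zu)_i=-1$. For $i\notin Z$, the test itself is needed at $o$. It is then positive at a vector with entries $\pm1$ on its support, and so is each of its summands.

Let $J_0\subset J$ consist of one server for each needed test of the form $\epsilon\xi_i$. Then $\Card J_0\leq2n$, and $\alpha_j$ has a two-element support for every $j\in J\setminus J_0$. Suppose that $\alpha_j+\alpha_l=2\epsilon\xi_i$ for some $j,l\in J\setminus J_0$. Let $e\in J_0$ serve $\epsilon\xi_i$. Then $\alpha_j$ or $\alpha_l$ is positive at $s^{o,e}$, contrary to \eqref{private}. So two of the tests $\alpha_j$, $j\in J\setminus J_0$, can have the same support only if they are opposite. Therefore
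$$\Card J\leq2n+\binom n2+q,$$
where $q$ is the number of opposite pairs $\pm\beta_1,\dots,\pm\beta_q$ among these tests.\smallskip

{\it Step 4: opposite tests.} First, $\nu(\beta_h)=\nu(-\beta_h)$ for each $h$. Indeed, the four corners at a node $\nu$ are constant on $K_\nu$ and on $L_\nu$. So a difference $\pm(\xi_i-\xi_k)$ can be needed only at the deepest node whose index set contains $i$ and $k$. If both sums $\pm(\xi_i+\xi_k)$ are needed, then $i,k\in Z$, and both are needed at $o$.

We claim that $\beta_1,\dots,\beta_q$ are linearly independent. Otherwise, take a nontrivial linear relation among them. Choose a test $\beta$ occurring in it for which $\nu=\nu(\beta)$ has the least depth. Every other test of the relation either has support disjoint from $I_\nu$, or has its node at $\nu$ or at a descendant of $\nu$. Keeping only $\beta$ and the tests of the second kind, we still have a linear relation.

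Write $\beta=\alpha_j$. Since $\beta(s^{\nu,j})>0$, some other test $\beta'$ of this relation is nonzero at $s^{\nu,j}$. One of $\beta'$ and $-\beta'$ is positive there, and it equals $\alpha_l$ for some $l\neq j$. This contradicts \eqref{private}. Hence $q\leq n$, and the upper bound follows. \fin

\end{document}
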